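# Factoring Neural Networks: Passive Extraction at Any Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Attacks that recover the weights of a deep network rely on crafted queries, which a defender can try to flag. We show that, in exact arithmetic, ordinary traffic can be enough at any depth.

Our victims are leaky ReLU networks whose hidden layers share a width $h$ no larger than the number of inputs or of logits. Their parameters are arbitrary apart from polynomially many random low-order bits. The adversary only observes high-precision inputs and their logits. Under a mild diversity condition on the input distribution, a deterministic attack reproduces the logits exactly on all but an $\varepsilon$ fraction of inputs. Its running time is polynomial in the width, the depth, the precision and $1/\varepsilon$. If the traffic tells the neurons apart, the attack recovers the parameters themselves.

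The attack factors the victim's Jacobians as integer matrices, using the primes of their determinant to isolate one layer at a time. Given a single call to an integer factoring oracle, and hence on a quantum computer, a logarithmic number of examples suffices for functional equivalence. Fewer than $\log_2 h$ examples never determine the function.

## 1 Introduction

Trained neural networks are valuable, and their owners commonly keep the parameters secret while selling predictions. Model extraction asks how much of the secret those predictions give away [1].

Jagielski, Carlini, Berthelot, Kurakin and Papernot [2] separate two kinds of attack. *Learning-based* attacks train a copy on natural inputs. They pass any inspection of the query stream, but the authors argue that they cannot produce a functionally equivalent copy. *Direct* attacks solve for the weights. The direct attack in [2] handles one hidden layer, searches adaptively for inputs at which a neuron switches, and is defeated by query monitoring. That paper leaves open both deeper victims and attacks that account for defenses.

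Later cryptanalytic attacks reached deeper networks, still by searching for switching points [3–6]. This suggests that a deep model is safe from exact extraction as long as such searches are prevented.

We show that this is false for a broad family of networks when answers are computed exactly. One input and its logits reveal the affine map that the network computes near that input. After rescaling, this map is a product of integer matrices, one per layer. Over the reals, a product of square matrices says almost nothing about its factors. Over the integers it says a great deal, because a large prime dividing the determinant makes exactly one factor singular.

Our contributions are as follows.

- We give a passive attack that runs in polynomial time at every depth. It needs no knowledge of the input distribution, and it tolerates neurons that never switch.
- We prove that the attack is functionally equivalent whenever the traffic distinguishes the neurons. The number of examples then grows only logarithmically with depth.
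- With one call to a factoring oracle, we make that number logarithmic in the width as well.
- We verify the diversity condition for Gaussian inputs and randomly initialized networks of depth up to order $\sqrt{h/\log h}$.

These are results about polynomial-precision arithmetic. They do not give an attack on a double-precision service. Section 4.7 discusses this and the other limits.

## 2 Preliminaries

**Networks.** Fix a slope $\alpha=a/c$ with integers $0<a<c$, and let $\phi(z)=\max(z,\alpha z)$. The victim $\mathcal O:\mathbb R^d\to\mathbb R^K$ has $L\ge1$ hidden layers of width $h$, where $2\le h\le\min(d,K)$:

$$z_1=W_1x+B_1,\qquad z_{\ell+1}=W_{\ell+1}\phi(z_\ell)+B_{\ell+1},\qquad \mathcal O(x)=z_{L+1}.$$

The *gate* of a hidden neuron is 1 if its input is positive and 0 otherwise. The *pattern* $s_\ell(x)\in\{0,1\}^h$ lists the gates of layer $\ell$. The output layer has no gates, so $s_{L+1}$ is empty.

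We write $y\parallel y'$ when two vectors are linearly dependent. The symbol $C$ denotes a sufficiently large absolute constant.

**Tools.** We use four standard results.

1. *Lattice reduction* [7]. For an integer lattice of rank $r$, the LLL algorithm finds in polynomial time a basis whose first vector is at most $2^{r/2}$ times as long as a shortest nonzero vector. Every basis vector is at most $2^{r/2}$ times as long as the longest of any $r$ independent lattice vectors.
2. *Normal forms* [8]. Hermite and Smith forms are computable in polynomial time. They provide bases for lattices given by generators, equations or congruences, and the gcd of the $r\times r$ minors of an integer matrix.
3. *Schwartz–Zippel* [9]. Suppose independent variables in a field each take any one value with probability at most $p$. A nonzero polynomial of degree $k$ in them vanishes with probability at most $kp$.
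4. *Generalization* [10]. Given $O((k\log(1/\varepsilon)+\log(1/\beta))/\varepsilon)$ independent points labeled by a halfspace in $\mathbb R^k$, with probability $1-\beta$ every consistent halfspace has error at most $\varepsilon$.

## 3 Threat Model

| Attack | Hidden layers | Inputs | Result |
|---|---|---|---|
| Jagielski et al. [2] | 1 | chosen | functional equivalence |
| Cryptanalytic attacks [3–6] | several | chosen | parameters, shown experimentally |
| Chen, Klivans, Meka [11] | 1 | chosen | small Gaussian error |
| Daniely, Granot [12] | 1 or 2 | chosen | functional equivalence |
| Bakshi, Jayaram, Woodruff [13] | 1, with $K\ge h$ | Gaussian | functional equivalence |
| Daniely, Srebro, Vardi [14] | constant, random weights | passive | any fixed error |
| This work | any number, leaky, equal width | passive | exact logits, functional equivalence |

*Table 1: Efficient extraction and learning algorithms. Each has further assumptions on the victim.*

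### 3.1 Adversarial Goals

Let $\mathcal D$ be the distribution of benign inputs, which we call the *traffic*. An extracted model $\hat{\mathcal O}$ has *exact fidelity* $1-\varepsilon$ if

$$\Pr_{x\sim\mathcal D}[\hat{\mathcal O}(x)=\mathcal O(x)]\ge1-\varepsilon .$$

This asks for equal logits, so it is stronger than the label agreement used in [2]. The model is *functionally equivalent* if $\hat{\mathcal O}=\mathcal O$ on all of $\mathbb R^d$.

### 3.2 The Victim

Let $S=2^b$, and let $\sigma\le1$ be a power of two. A *smoothed victim* starts from arbitrary parameters in $S^{-1}\mathbb Z$. To each parameter we add an independent uniform element of $S^{-1}\mathbb Z\cap[0,\sigma)$. Let $R\ge1$ bound the magnitude of every possible outcome.

For a failure probability $\beta\le1/2$, set

$$\Gamma=hL\log_2(2cRb/\sigma)/\beta .$$

We assume throughout that $b\ge\Gamma^C$. This holds once $b$ exceeds a fixed polynomial in $h$, $L$, $1/\beta$ and $\log(cR/\sigma)$. In particular, the perturbation may be exponentially small.

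### 3.3 Adversarial Capabilities

The adversary knows the architecture and $\alpha,b,R,\sigma$. It receives $m$ exact examples $(x_j,\mathcal O(x_j))$ with independent rational inputs $x_j\sim\mathcal D$. It may overhear these or submit unlabeled data of its own. In either case its queries have the benign distribution, so no monitor can tell it from a benign user who makes $m$ queries.

We assume that the inputs have enough random digits: every nonzero affine function with integer coefficients vanishes at $x\sim\mathcal D$ with probability at most $2^{-\nu}$, where

$$\nu\ge C\big(d^2Lb+\log(m/\beta)\big).$$

This holds for standard Gaussian inputs rounded to $\nu$ fractional bits. It also holds for any distribution in which the last $\nu$ bits of each coordinate are independent and uniform.

The remaining conditions describe how the traffic exercises the network. We call $\mathcal D$

- *$\gamma$-varying* if no pattern of any hidden layer has probability above $1-\gamma$;
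- *$\gamma$-diverse* if $\Pr[s_\ell(x)\ne\psi(s_{\ell+1}(x))]\ge\gamma$ for every $\ell\le L$ and every function $\psi$;
- *$\gamma$-separating* if each gate takes each value with probability at least $\gamma$, and any two gates in a layer differ with probability at least $\gamma$.

Diversity says only that one layer's pattern cannot be read off from the next layer's. It allows most neurons to be constant or redundant on the traffic.

### 3.4 Passive Extraction is Efficient

With probability at least $1-\beta$ over the smoothing, the victim satisfies both theorems below, simultaneously for all traffic as in Section 3.3.

**Theorem 1.** *Suppose the traffic is $\gamma$-diverse and $m\ge C(h^3+\log(L/\beta))/\gamma$. There is a deterministic attack, with running time polynomial in $b$, $L$ and the total length of the examples, that achieves the following with probability at least $1-\beta$ over the examples.*

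1. *If also $m\ge C(h^2L/\varepsilon)\log(hL/\varepsilon\beta)$, its output has exact fidelity $1-\varepsilon$.*
2. *If the traffic is also $\gamma$-separating, its output is functionally equivalent. It recovers all parameters up to permutation and positive rescaling of the hidden neurons.*

**Theorem 2.** *Suppose the attack may call an integer factoring oracle once. Then Theorem 1 holds with its first sentence replaced by: the traffic is $\gamma$-varying and $m\ge C\log(hL/\beta)/\gamma$.*

Separating traffic is varying. For constant $\gamma$ and $\beta$, Shor's algorithm [15] therefore gives functional equivalence from $O(\log(hL))$ classical examples in quantum polynomial time. The parameter count behind the $\Omega(dh)$ query bound of [2] does not apply here, since one exact answer contains many bits.

**Corollary 3.** *Let $h$ be large and $L\le C^{-1}\sqrt{h/\log h}$. Draw independent centered Gaussian weights with variance $1/\text{fan-in}$ and set the biases to zero. Round the parameters to $b$ fractional bits and smooth them with $\sigma\le d^{-CL}$. Then, with probability at least $0.9$, the classical attack achieves exact fidelity $1-\varepsilon$ on standard Gaussian inputs rounded to $\nu$ fractional bits. It runs in time $\mathrm{poly}(d,K,b,\nu,1/\varepsilon)$.*

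Sections 4 and 5 prove the theorems. Appendix A proves the properties of smoothed victims that they use, and Appendix B proves the corollary.

## 4 Extraction by Factoring

**Intuition.** The determinant of the Jacobian is the product of the determinants of the layers, times powers of the slope. Suppose a large prime $q$ divides the determinant of layer $i$. Modulo $q$, the Jacobian has a one-dimensional left kernel, and this kernel does not depend on any layer before $i$. Reducing modulo $q$ thus removes the earlier part of the network from view.

Once we know the part of the determinant that comes from the last few layers, we can compute the lattice spanned by their product. Lattice reduction finds that product up to a change of basis with far fewer bits than the weights. A second lattice reduction makes this change of basis the same for all examples. We then move back by one layer. No step expands the network into its exponentially many paths.

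### 4.1 Notation and Assumptions

Section 4.3 reduces to the case $d=K=h$, so we use square layers here. Let $n=h+1$ and define the integer matrices

$$X_\ell=\begin{pmatrix}SW_\ell&SB_\ell\\0&S\end{pmatrix},\qquad \delta_\ell=\det(SW_\ell).$$

Let $D_\ell(x)$ be the $n\times n$ diagonal matrix with entry $c$ for each active neuron, $a$ for each inactive neuron, and $c$ in the last position. Put $D_{L+1}=cI$ and $D_\ell^j=D_\ell(x_j)$. Define

$$P_\ell^j=D_{L+1}X_{L+1}D_L^jX_L\cdots D_\ell^jX_\ell,\qquad P^j_{L+2}=I,\qquad J^j=P_1^j .$$

Then $J^j$ is $(cS)^{L+1}$ times the affine piece of the victim at $x_j$, in homogeneous coordinates. The last row of $P^j_\ell$ is $(0,\dots,0,\tau_\ell)$, where $\tau_\ell=(cS)^{L+2-\ell}$.

We use three thresholds,

$$T=2^{\Gamma^{k_1}},\qquad H=2^{\Gamma^{k_2}},\qquad T'=2^{\Gamma^{k_3}},$$

where the absolute constants $k_1\ll k_2\ll k_3\ll C$ are chosen in that order.

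- A prime is *large* if it exceeds $T$, and *huge* if it exceeds $T'$. Every positive integer is the product of a *large part* and a *small part* accordingly.
- An integer matrix is *short* if its entries are at most $H^{20}$ in magnitude.
- An invertible rational matrix is *tame* if both it and its inverse can be written with numerators and a common denominator of magnitude at most $H$, where the denominator has no large prime factor.

A tame matrix is invertible modulo every large prime.

Suppose a large prime $q$ divides $\delta_i$. We say that $q$ *belongs to layer $i$*. If the row vector $u$ spans the left kernel of $X_i$ modulo $q$, then for $\ell\ge i$ we write

$$\kappa^j=u(D_i^j)^{-1}X_{i+1}^{-1}\cdots(D_{\ell-1}^j)^{-1}X_\ell^{-1},\qquad y^j=\kappa^j(D_\ell^j)^{-1}\quad\text{in }\mathbb F_q^n. \tag{1}$$

For $i=\ell$ this means $\kappa^j=u$. The next lemma shows that these vectors are well defined. It is our only use of the smoothing.

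**Lemma 4.** *With probability at least $1-\beta$, the following hold for all layers and for every finite list of patterns, indexed by $j$.*

- **(G1)** *$X_\ell$ is invertible and $\|X_\ell\|\,\|X_\ell^{-1}\|\le2^{O(\Gamma)}$.*
- **(G2)** *A large prime belongs to at most one layer. If $q$ belongs to layer $i$, the left kernel of $X_i$ modulo $q$ is spanned by one vector $u$, which has no zero entry.*
- **(G3)** *The small part of $\prod_\ell|\delta_\ell|$ is at most $2^{\Gamma^{O(k_1)}}$. Every $\delta_\ell$ has a huge prime factor.*
- **(G4)** *If $E$ and $G$ are short and $X_\ell G=EX_\ell$, then $E=G=\lambda I$ for some $\lambda$.*
- **(G5)** *Let $r_\ell$ be the dimension of the space of functions of $j$ given by rational polynomials of degree at most 2 in the gates of layer $\ell$. If $i=\ell$, the vectors $y^j\otimes y^j$ span a space of dimension $r_\ell$. If $i<\ell$, they span a space of larger dimension, provided that some gate of layer $\ell-1$ is not, as a function of $j$, a polynomial of degree at most 3 in the gates of layer $\ell$.*
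- **(G6)** *If $q$ is huge, $E$ is short and $uE\parallel u$, then $E$ is a multiple of $I$.*
- **(G7)** *If $i<\ell$ and patterns $j,j'$ differ in layer $\ell-1$, then $\kappa^j\nparallel\kappa^{j'}$. If $q$ is also huge, then $\kappa^jE\nparallel\kappa^{j'}$ for every nonzero short $E$.*

From here on we fix a victim with these properties. Only Section 5 uses (G6) and (G7).

### 4.2 Attack Overview

The attack has four phases.

- **Affine piece recovery** computes $J^j$ from example $j$.
- **Determinant splitting** finds the part of the determinant that belongs to the current layer.
- **Layer recovery** uses it to separate that layer from the earlier ones.
- **Neuron recovery** turns the separated layers into a model.

The middle two phases alternate for $\ell=L+1,L,\dots,1$. Let $N$ be the absolute determinant of the upper-left $h\times h$ block of $J^1$. It equals $\prod_\ell|\delta_\ell|$ times a product of $h(L+1)$ factors from $\{a,c\}$. By (G3), its small part is at most $2^{\Gamma^{O(k_1)}}\le H$.

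**Invariant $(I_\ell)$.** The adversary knows a divisor $Q_\ell$ of $N$ with the same large part as $|\delta_\ell\cdots\delta_{L+1}|$. It also knows matrices

$$A_\ell^j=P_\ell^jU_\ell\qquad(j=1,\dots,m),$$

where $U_\ell$ is an unknown tame matrix that does not depend on $j$.

Invariant $(I_{L+2})$ holds with $Q_{L+2}=1$ and $A^j_{L+2}=U_{L+2}=I$.

### 4.3 Affine Piece Recovery

We follow Gamarnik and Zadik [16], who recover a rational linear function from one evaluation.

Fix an example $x$ and one of its logits $o$. On the affine piece containing $x$, the number $(cS)^{L+1}o$ is an integer combination of the coordinates of $(x,1)$. All coefficients of this relation are at most $Y=(c(d+1)RS)^{L+1}$ in magnitude.

Run LLL on the lattice of all integer relations among $(x,1,o)$. It returns a nonzero relation of length at most $2^{d+2}Y$. If this is not a multiple of the true relation, eliminating $o$ between the two gives a nonzero relation among $(x,1)$ with coefficients at most $2^{d+3}Y^2$.

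There are $2^{O(d^2Lb)}$ such relations, and each holds with probability at most $2^{-\nu}$. So with probability $1-\beta/4$ none holds on any example, and we recover every affine piece. On the same event no neuron has input exactly zero on an example, since by (G1) that would also be such a relation.

**Reduction to square layers.** Split $W_1=(W'\mid W'')$ with $W'$ square. Then $\mathcal O(x)$ depends only on $x_{\le h}+(W')^{-1}W''x_{>h}$. The first $h$ rows of a Jacobian equal an invertible matrix times $W_1$, so one affine piece reveals $(W')^{-1}W''$.

Similarly, the last $K-h$ logits are a fixed affine function of the first $h$, and one piece reveals that function. We may therefore assume $d=K=h$, applying Lemma 4 to the square blocks.

### 4.4 Determinant Splitting

We first record what diversity provides.

**Lemma 5.** *Under the hypotheses of Theorem 1, the following holds with probability $1-\beta/4$. For every $2\le\ell\le L+1$, some gate of layer $\ell-1$ agrees on the examples with no polynomial of degree at most 3 in the gates of layer $\ell$.*

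*Proof.* Reveal the examples one at a time. Give each a row that lists $s_{\ell-1}$ and all monomials of degree at most 3 in $s_\ell$. As long as some vector of such polynomials predicts $s_{\ell-1}$ on all earlier examples, fix one. The next example contradicts it with probability at least $\gamma$, and this increases the rank of the rows. The rank is at most $n^3+h$. A Chernoff bound and a union bound over $\ell$ finish the proof. ∎

Assume $(I_{\ell+1})$. The adversary computes

$$M^j=(A_{\ell+1}^j)^{-1}J^j=U_{\ell+1}^{-1}D_\ell^jX_\ell\cdots D_1^jX_1$$

and multiplies it by its least common denominator, which has no large prime factor.

Every large prime $q$ dividing $N/Q_{\ell+1}$ belongs to some layer $i\le\ell$. By (G2), $X_i$ is the only singular factor of $M^j$ modulo $q$. So the left kernel of $M^j$ is spanned by

$$k^j=y^jU_{\ell+1}. \tag{2}$$

If $i=\ell$, these vectors are, up to scale, a fixed linear image of the vectors $(s_\ell(x_j),1)$. They satisfy quadratic equations because gates take two values. Property (G5) says that fewer quadratic equations hold when $i<\ell$. We can detect this difference without knowing any of the primes.

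**Lemma 6.** *Given $(I_{\ell+1})$ and the conclusion of Lemma 5, a valid $Q_\ell$ is computable in polynomial time.*

*Proof.* Form an integer matrix $F$ with a row $\rho\otimes\rho$ for each row $\rho$ of each adjugate $\operatorname{adj}(M^j)$.

Modulo a large prime $q$ dividing $N/Q_{\ell+1}$, the matrix $M^j$ has rank $n-1$. Hence its adjugate is nonzero, and the rows of the adjugate are multiples of $k^j$. By (2) and (G5), the rank of $F$ modulo $q$ equals $r_\ell$ if $q$ belongs to layer $\ell$, and exceeds $r_\ell$ otherwise.

Let $g_r$ be the gcd of the $r\times r$ minors of $F$, with $g_r=0$ if there is no nonzero minor of that size. The rank of $F$ modulo $q$ is at most $r$ exactly when $q\mid g_{r+1}$. Let $N_r$ be the largest divisor of $N/Q_{\ell+1}$ all of whose prime factors divide $g_{r+1}$. Repeated gcds compute $N_r$.

For $r<r_\ell$, the number $N_r$ has no large prime factor, so $N_r\le H$. For $r=r_\ell$, its large part equals that of $|\delta_\ell|$, which exceeds $H$ by (G3). Take the least $r$ with $N_r>H$ and set $Q_\ell=Q_{\ell+1}N_r$. ∎

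### 4.5 Layer Recovery

#### 4.5.1 Partial Product Recovery

**Lemma 7.** *Given $Q_\ell$ and $J^j$, one can compute in polynomial time a matrix $\tilde A^j=P_\ell^j\tilde U^j$ with $\tilde U^j$ tame.*

*Proof.* Write $P=P^j_\ell$, $Q=Q_\ell$ and $\Lambda_0=\mathbb Z^h\times\tau_\ell\mathbb Z$. Let the columns of $\tilde A^j$ be an LLL-reduced basis of

$$\Lambda=(J^j\mathbb Z^n+Q\mathbb Z^n)\cap\Lambda_0,$$

and put $\tilde U=P^{-1}\tilde A^j$. We compare $\Lambda$ with $P\mathbb Z^n$ one prime at a time. Let $\mathbb Z_{(q)}$ be the ring of rationals whose denominators are prime to $q$.

*Large primes.* Here $\tau_\ell$ is a unit. If $q\nmid Q$, both lattices generate all of $\mathbb Z_{(q)}^n$. If $q\mid Q$, then $P^{-1}J^j$ is invertible over $\mathbb Z_{(q)}$ by (G2). Moreover $Q$ and $\det P$ contain the same power of $q$, so $Q\mathbb Z_{(q)}^n\subseteq P\mathbb Z_{(q)}^n$. In both cases the two lattices generate the same module. Thus $\tilde U$ is invertible over $\mathbb Z_{(q)}$.

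*Small primes.* Both lattices lie in $\Lambda_0$. Let $p_1$ be the small part of the index $[\Lambda_0:P\mathbb Z^n]$, and let $p_2$ be the small part of $Q$. The index is $|\delta_\ell\cdots\delta_{L+1}|$ times slope factors, so (G3) bounds both $p_1$ and $p_2$ by $2^{\Gamma^{O(k_1)}}$. Multiplication by the index maps $\Lambda_0$ into $P\mathbb Z^n$, and multiplication by $Q$ maps $\Lambda_0$ into $\Lambda$. Together with the previous paragraph, this shows that $p_1\tilde U$ and $p_2\tilde U^{-1}$ are integer matrices.

*Magnitudes.* The lattice $\Lambda$ contains the columns of $p_2P$. Each column of $\tilde A^j$ therefore has length at most $2^np_2\|P\|$. By (G1),

$$\|\tilde U\|\le n2^np_2\|P\|\,\|P^{-1}\|\le2^{\Gamma^{O(k_1)}}.$$

Since $|\det\tilde U|\ge p_1^{-n}$, we also have $\|\tilde U^{-1}\|\le p_1^n\|\tilde U\|^{n-1}$. These bounds give tameness because $k_2\gg k_1$. ∎

We reduce the lattice of the whole partial product, computed afresh from $J^j$. As a result, the bound on $\tilde U^j$ does not compound from layer to layer.

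#### 4.5.2 Alignment

The matrices $\tilde U^j$ still vary with the example. We now remove that dependence.

**Lemma 8.** *Given $(I_{\ell+1})$, $Q_\ell$ and the matrices $\tilde A^j$, one can establish $(I_\ell)$ in polynomial time.*

*Proof.* Write $U=U_{\ell+1}$ and compute

$$\tilde Z^j=(A^j_{\ell+1})^{-1}\tilde A^j=U^{-1}D_\ell^jX_\ell\tilde U^j .$$

For each $j$, run LLL on the lattice of integer pairs $(E,G)$ with $\tilde Z^jG=E\tilde Z^1$. One rational solution is

$$E=U^{-1}D^j_\ell(D^1_\ell)^{-1}U,\qquad G=(\tilde U^j)^{-1}\tilde U^1.$$

Clearing denominators gives an integer solution of length at most $H^7$. So LLL returns a nonzero solution $(E,G)$ of length at most $H^8$. For that solution, set

$$G'=\tilde U^jG(\tilde U^1)^{-1},\qquad E'=(D_\ell^j)^{-1}UEU^{-1}D_\ell^1 . \tag{3}$$

Then $X_\ell G'=E'X_\ell$, and both matrices are short after multiplication by a common denominator. By (G4), $G'=\lambda I$ with $\lambda\ne0$. Hence

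$$\tilde A^jG=\lambda P_\ell^j\tilde U^1 .$$

The last row of $P^j_\ell$ does not depend on $j$, so comparing last rows with $\tilde A^1$ reveals $\lambda$. Set $A^j_\ell=\lambda^{-1}\tilde A^jG$ and $U_\ell=\tilde U^1$. ∎

### 4.6 Neuron Recovery

After $L+1$ rounds, the adversary knows $U_1=(J^1)^{-1}A^1_1$ and all the matrices

$$Z_\ell^j=(A^j_{\ell+1})^{-1}A^j_\ell=U_{\ell+1}^{-1}D_\ell^jX_\ell U_\ell .$$

**Reading the gates.** Fix a hidden layer $\ell$. The matrices

$$E^j=Z^j_\ell(Z^1_\ell)^{-1}=U_{\ell+1}^{-1}D_\ell^j(D^1_\ell)^{-1}U_{\ell+1}$$

are simultaneously diagonalizable, with eigenvalues in $\{1,\alpha,1/\alpha\}$.

Group together neurons whose gates agree on all examples, and call a group *moving* if its gate takes both values. Each moving group $g$ corresponds to one joint eigenspace. All remaining coordinates form the joint eigenspace on which every $E^j$ is the identity. Successively refining eigenspaces yields the spectral projector $\Pi_g$ of each moving group.

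On group $g$, only one eigenvalue $\lambda_g$ other than 1 occurs. It is $\alpha$ if the group is active on $x_1$, and $1/\alpha$ otherwise. The adversary therefore learns the gate of every moving group on every example.

**Building the model.** For any input $x$, define $v_1(x)=Z_1^1U_1^{-1}(x,1)^\top$ and

$$v_{\ell+1}(x)=Z^1_{\ell+1}\Big[U_{\ell+1}^{-1}D_\ell(x)(D^1_\ell)^{-1}U_{\ell+1}\Big]v_\ell(x). \tag{4}$$

By induction, $U_{\ell+1}v_\ell(x)$ is a fixed positive diagonal matrix times $(z_\ell(x),1)^\top$. At the last step, $v_{L+1}(x)=(cS)^{L+1}(\mathcal O(x),1)^\top$. On example $j$ the bracket equals $E^j$, so every $v_\ell(x_j)$ is known.

For each moving group $g$ of layer $\ell$, use linear programming to find a row vector $\omega_g=\omega_g\Pi_g$ such that

$$\omega_gv_\ell(x_j)\ge1\ \text{ if $g$ is active on }x_j,\qquad \omega_gv_\ell(x_j)\le-1\ \text{ otherwise}.$$

This program is feasible: take a large multiple of the row of $U_{\ell+1}$ indexed by any neuron in $g$.

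The extracted model runs recursion (4) with predicted gates. It predicts that $g$ is active when $\omega_gv_\ell>0$. It replaces the bracket by $I+\sum_g(\lambda_g-1)\Pi_g$, summed over the moving groups whose predicted gate differs from their gate on $x_1$. Neurons outside the moving groups thus keep the gate they had on all examples.

**Proof of Theorem 1.** Each phase consists of polynomially many lattice reductions, normal forms, gcds and linear programs. Tameness keeps all numbers at polynomial length.

For part 1, fix a neuron of layer $\ell$. When all earlier gates are predicted correctly, its predicted gate is a halfspace, possibly a constant one, in the true vector $z_\ell(x)$. This halfspace agrees with the true gate on all examples. By the generalization bound, with probability $1-\beta/4$ each of the $hL$ halfspaces has error at most $\varepsilon/(hL)$. Outside the union of their error sets, every gate is predicted correctly by induction on $\ell$. There $\hat{\mathcal O}(x)=\mathcal O(x)$.

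For part 2, every neuron forms its own moving group except with probability at most $2Lh^2(1-\gamma)^m\le\beta/4$. Then each $\Pi_g$ has rank one, so $\omega_g$ is a positive multiple of the corresponding row of $U_{\ell+1}$. The predicted gates are then correct on every input.

Finally, the last row of $U_{\ell+1}$ is the last row of $A^1_{\ell+1}$ divided by $\tau_{\ell+1}$. So the adversary knows $U_{\ell+1}$ up to permutation and positive rescaling of its first $h$ rows. The formula $X_\ell=(D^1_\ell)^{-1}U_{\ell+1}Z^1_\ell U_\ell^{-1}$ gives the parameters up to the same symmetries. ∎

### 4.7 Limits of the Attack

*Precision.* The attack needs exact answers and polynomially many random bits in both the parameters and the inputs. The polynomials are large, and we have not optimized them. Rounding the logits to machine precision stops the attack. Our conclusion is that monitoring cannot substitute for limiting the information in each answer.

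*Architecture.* We need every factor of the Jacobian to be square and invertible. This excludes the plain ReLU, unequal hidden widths, and victims with fewer than $h$ logits. Residual blocks are square, but the large primes of their determinants change with the input. We do not know how to handle these cases.

*Traffic.* Diversity is used only to split the determinant. We do not know whether a classical attack can do without it.

## 5 Extraction with a Factoring Oracle

The classical attack uses order $h^3$ examples to split $N$. With the prime factors of $N$ in hand, two patterns per layer are enough.

**Proof of Theorem 2.** With probability $1-\beta/4$, every hidden layer shows at least two patterns on the examples. Factor $N$ once. We give a replacement for Lemma 6 and keep the rest of the attack.

Assume $(I_{\ell+1})$ and write $U=U_{\ell+1}$. For each huge prime $q$ dividing $N/Q_{\ell+1}$, compute the kernels $k^j$ of (2). For each $j$, run LLL on the lattice

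$$\{E\in\mathbb Z^{n\times n}: k^jE\parallel k^1 \text{ modulo } q\}.$$

Say that $q$ *passes* if all $m$ returned vectors have length at most $H^5$.

Given such an $E$, define $E'$ as in (3). The lattice condition becomes $\kappa^jE'\parallel\kappa^1$, and $E'$ is short after its denominator is cleared. There are two cases.

- If $q$ belongs to a layer $i<\ell$, choose $j$ whose pattern in layer $\ell-1$ differs from that of $x_1$. By (G7), $q$ does not pass.
- If $q$ belongs to layer $\ell$, the lattice contains an integer multiple of $E^j=U^{-1}D^j_\ell(D^1_\ell)^{-1}U$ of length at most $H^4$. So $q$ passes. By (G6), each returned matrix is a multiple of $E^j$.

By (G3), some huge prime belongs to layer $\ell$. We thus learn each $E^j$ up to a scalar. Rescale it to have coprime integer entries. It is then invertible modulo every large prime.

Now take any large prime $q$ dividing $N/Q_{\ell+1}$. The condition $k^jE^j\parallel k^1$ is equivalent to $\kappa^j\parallel\kappa^1$. By (G7), it holds for all $j$ exactly when $q$ belongs to layer $\ell$. Multiplying $Q_{\ell+1}$ by the full powers of these primes in $N$ gives $Q_\ell$.

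The arguments of Sections 4.5 and 4.6 now apply unchanged. Part 2 needs only $2Lh^2(1-\gamma)^m\le\beta/4$. ∎

Logarithmically many examples are also needed to determine the function.

**Proposition 9.** *Suppose the victim satisfies (G1). For any $m<\log_2h$ inputs, some network agrees with the victim on those inputs but is not functionally equivalent to it. This network has the same architecture and precision, and its parameters are bounded by $2R$.*

*Proof.* Two neurons of layer $L$, with inputs $z$ and $z'$, have equal gates on all $m$ inputs. Let $w$ and $w'$ be their outgoing weight vectors. Replace $z$ by $z+z'$, and replace $w'$ by $w'-w$. The output changes by

$$w\big(\phi(z+z')-\phi(z)-\phi(z')\big).$$

This vanishes when the two gates agree and is nonzero when $zz'<0$. The latter occurs for some input, because $x\mapsto z_L(x)$ is onto $\mathbb R^h$. ∎

## 6 Related Work

**Direct extraction.** Milli et al. [17] recover a two-layer network from chosen gradient queries, and [2] replaces the gradients with finite differences. The attacks in [3–6] extend the search for switching points to deep networks and to hard labels. Abad et al. [18] use vector-valued outputs to improve the recovery of individual neurons. All of these choose their inputs. Many work at machine precision, which ours does not.

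**Learning from random examples.** The closest result in its goal is that of Bakshi, Jayaram and Woodruff [13]. They recover one hidden layer exactly from Gaussian examples when the output layer has full column rank. For deep networks, the algorithm of [19] takes time exponential in parameters such as the network size. The algorithm of [14] for random networks is polynomial for fixed depth and error. Daniely, Srebro and Vardi [20] prove conditional hardness of learning smoothed ReLU networks of depth three. Their networks have a single rectified output, so there is no conflict with our results.

**Arithmetic methods.** Lattice reduction has been used for noiseless regression [16] and for learning a single periodic neuron [21]. Section 4.3 is an application of the former. Factoring an integer matrix along a factorization of its determinant is classical, and appears in the cryptanalysis of Cayley hash functions [22]. Coron and Gini [23] use quadratic equations to find hidden binary vectors. Our proofs of (G2) and (G6) follow the conditioning argument of Ekedahl's sieve [24]. The new steps are splitting a network's determinant by ranks of kernel vectors, and aligning the resulting factors across examples.

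**Defenses.** PRADA [25] detects extraction from the distribution of queries. Karchmer [26] and Ghazi, Manurangsi and Steinke [27] study the limits of such defenses. Under cryptographic assumptions, they give undetectable attacks on classes such as decision trees and parities. Our attack is undetectable without any such assumption, but it does not tolerate the output perturbations allowed in [27].

## 7 Conclusion

Functionally equivalent extraction of a deep network does not require locating its switching points, or choosing any input at all. For smoothed leaky ReLU networks with square layers, exact answers on benign traffic expose an integer factorization of the model. That factorization can be computed in polynomial time at any depth.

The main open problems are to handle singular and rectangular layers, to remove the diversity condition classically, and to determine how much precision passive extraction really needs.

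## Appendix A: Proof of Lemma 4

Each random entry of $X_\ell$ is uniform on $\sigma S$ consecutive integers, and $\sigma S\ge2^{b-\Gamma}\ge T'^2$. It takes a given residue modulo $k$ with probability at most $1/k+1/(\sigma S)$. This is at most $2/T$ for a large prime and at most $2/T'$ for a huge prime.

Since $b\le2^\Gamma$, a nonzero minor of any $X_\ell$ has at most $2^{O(\Gamma)}$ prime factors. Below, $W$ denotes an integer block $SW_\ell$, and $\mu_k$ is its leading $k\times k$ minor, with $\mu_0=1$. By Schwartz–Zippel we may assume that all minors used below are nonzero. With our choice of thresholds, each item fails with probability less than $\beta/10$.

**(G1).** Fix all columns of $W$ but one. A unit vector orthogonal to them has an entry of magnitude at least $h^{-1/2}$. So the remaining column is within distance $\eta\sigma S$ of their span with probability at most $2\eta\sqrt h+1/(\sigma S)$.

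Take $\eta=1/(100\Gamma^2)$ and a union bound over columns and layers. The rows of $W^{-1}$ then have length at most $1/(\eta\sigma S)$, and

$$|\det W|\ge(\eta\sigma S)^h. \tag{5}$$

The block form of $X_\ell$ gives $\|X_\ell^{-1}\|\le2^{O(\Gamma)}/S$, while $\|X_\ell\|\le nRS$.

**(G2).** Condition on $X_i$. Each large prime factor of $\delta_i$ divides the determinant of a given other layer with probability at most $2h/T$. This gives the first claim.

We next show by induction on $k$ that no large prime divides both $\mu_k$ and $\mu_{k+1}$. Condition on the leading $k\times k$ block, and let $q$ be a large prime with $q\mid\mu_k$ and $q\nmid\mu_{k-1}$. As a polynomial in the next row and column, $\mu_{k+1}$ has degree 2. The coefficient of $W_{k,k+1}W_{k+1,k}$ is $-\mu_{k-1}$, which is nonzero modulo $q$. So $q\mid\mu_{k+1}$ with probability at most $4/T$.

Apply this after permuting rows and columns, once for each of the $h^2$ minors of size $h-1$. We find that a large prime dividing $\det W$ divides none of these minors. Modulo such a prime, the left kernel of $W$ is spanned by a row $\bar u$ of $\operatorname{adj}W$, which has no zero entry.

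The left kernel of $X_i$ is then spanned by

$$u=\big(S\bar u,\ -\bar u\cdot SB_i\big). \tag{6}$$

Over the independent choice of the integer vector $SB_i$, the last entry vanishes modulo $q$ with probability at most $2/T$.

**(G3).** Let $q$ be any prime and let $\operatorname{ord}_q$ be its valuation. We have $\mu_{k+1}=\mu_kW_{k+1,k+1}$ plus terms that do not involve that entry. So the event $\operatorname{ord}_q\mu_{k+1}\ge\operatorname{ord}_q\mu_k+r$ confines the entry to at most one residue class modulo $q^r$. Therefore

$$\Pr[\operatorname{ord}_q\det W>h(r-1)]\le h\big(q^{-r}+1/(\sigma S)\big). \tag{7}$$

Let $\Theta\in\{T,T'\}$. Apply (7) with $r=\lceil2\log_2\Theta\rceil$. Except with probability $2h(L+1)/\Theta$, every prime $q\le\Theta$ has valuation $O(h\log\Theta)$ in every $\delta_\ell$. By (7) with $r=1$,

$$\mathbb E\sum_{q\le\Theta,\ q\mid\delta_\ell}\log q\ \le\ 2h\sum_{q\le\Theta}\frac{\log q}{q}=O(h\log\Theta).$$

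By Markov's inequality, the primes up to $\Theta$ contribute at most $O(Lh^2\log^2\Theta/\beta)$ to $\log\prod_\ell|\delta_\ell|$. For $\Theta=T$ this is the first claim. For $\Theta=T'$ the bound is smaller than $\log|\delta_\ell|$, by (5) and $C\gg k_3$. So each $\delta_\ell$ has a huge prime factor.

**(G4).** The entries of $X_\ell G-EX_\ell$ are affine in the random entries. Suppose they all vanish identically, and write $\mathbf e_r$ for the standard basis vectors.

The coefficient of entry $(r,s)$, for $r\le h$ and $s\le n$, gives $\mathbf e_r\mathbf e_s^\top G=E\mathbf e_r\mathbf e_s^\top$. These equations force $G=\lambda I$ and $E\mathbf e_r=\lambda\mathbf e_r$ for $r\le h$. The constant term then gives $E\mathbf e_n=\lambda\mathbf e_n$.

Any other pair is therefore a solution with probability at most $1/(\sigma S)$. Take a union bound over the $(2H^{20}+1)^{2n^2}$ short pairs.

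**A specialization used for (G5) and (G7).** Let $i<\ell$. Condition on $X_i$, and fix a large prime $q$ belonging to it with $u$ as in (G2).

Replacing each $X^{-1}$ in (1) by its adjugate rescales all the vectors by a common factor, which is nonzero under (G2). Their entries become polynomials over $\mathbb F_q$ of degree at most $hL$ in the entries of $X_{i+1},\dots,X_\ell$. Those entries are independent of $X_i$. We must show that certain minors formed from these vectors are nonzero polynomials.

Work over the algebraic closure of $\mathbb F_q$. Let $\mathcal V$ be the space of matrices with last row $(0,\dots,0,*)$. The nonzero multiples of the possible inverses $X^{-1}$ are exactly the invertible elements of $\mathcal V$, and these are Zariski dense in $\mathcal V$. Our minors are homogeneous in each inverse. It therefore suffices to make a minor nonzero by substituting any $V_{i+1},\dots,V_\ell\in\mathcal V$ for the inverses, including singular ones.

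Let each of $V_{i+1},\dots,V_{\ell-1}$ have first row all ones and all other rows zero. Put $t=c/a$. Write $c(D_{\ell-1}^j)^{-1}=\operatorname{diag}(f^j_1,\dots,f^j_h,1)$, where $f^j_r\in\{1,t\}$. Then

$$\kappa^j=\lambda_j\,(p_1f_1^j,\dots,p_hf_h^j,\ p_n)\,V_\ell, \tag{8}$$

where every $\lambda_j$ and every $p_r$ is nonzero. Here $p=u$ if $i=\ell-1$, and $p$ is the all-ones vector otherwise.

**(G5).** Write $c(D^j_\ell)^{-1}=\operatorname{diag}(e^j_1,\dots,e^j_h,1)$, and regard each $e_r$ and $f_r$ as a function of $j$. Each is an invertible affine function of a gate, except that $e_r\equiv1$ when $\ell=L+1$. The dimension of the span of the $y^j\otimes y^j$ equals that of the span of the functions $j\mapsto y^j_ry^j_s$.

We will reduce linearly independent families of at most $n^2$ rational-valued functions modulo $q$. After clearing a common denominator dividing $a^2c$, their values are integers of size $O(c^3)$. A nonzero minor has magnitude below $T$, so independence persists modulo $q$.

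If $i=\ell$, then $y^j$ is $(e_1^j,\dots,e_h^j,1)$ times a fixed invertible diagonal matrix. The dimension is therefore $r_\ell$.

Now let $i<\ell$. Let $f=f_w$ correspond to a gate that is not a polynomial of degree at most 3 in the gates of layer $\ell$. In (8), choose $V_\ell$ so that $\kappa=\lambda(f,\dots,f,f+\xi)$ for a scalar $\xi$. Up to a nonzero factor for each $j$,

$$y=(e_1,\dots,e_h,\ 1+\xi/f).$$

Since $(e_1-1)(e_1-t)=0$,

$$\xi^{-1}(y_1-y_n)(y_1-ty_n)=\frac{2t-(1+t)e_1}{f}+\frac{\xi t}{f^2}. \tag{9}$$

Choose $r_\ell$ products $y_ry_s$ that, at $\xi=0$, form a basis of the polynomials of degree at most 2 in the $e_r$. We claim that the right side of (9) at $\xi=0$ lies outside their span over $\mathbb Q$.

The factor $2t-(1+t)e_1$ takes the nonzero values $t-1$ and $t(1-t)$, so its reciprocal is affine in $e_1$. If the claim failed, $1/f$ would be a polynomial of degree at most 3 in the $e_r$. So would the chosen gate, which is a contradiction.

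We thus have $r_\ell+1$ functions, polynomial in $\xi$, that are independent modulo $q$ at $\xi=0$. They remain independent at some $\xi\ne0$, where they all lie in the span of the $y_ry_s$. Hence some minor of size $r_\ell+1$ of the matrix with rows $y^j\otimes y^j$ is a nonzero polynomial.

This minor has degree at most $2hLn^2$. It is determined by at most $n^2$ patterns and a set of columns. So there are at most $2^{(hL+1)n^2}$ such minors, however long the list is. Schwartz–Zippel and a union bound over minors, primes and layers prove (G5).

**(G6).** In (6), take $\bar u$ to be the cofactors of the last column of $W$. Then $u$ is a vector of polynomials that do not involve that column, and as a polynomial map it has dense image.

If $E$ is not a multiple of $I$, not every vector is a left eigenvector of $E$. So some $2\times2$ minor of the pair $(uE,u)$ is a nonzero polynomial of degree at most $2h$. Except with probability $2h/(\sigma S)$, its value is a nonzero integer, which has at most $H$ prime factors.

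Condition on everything but the last column, and let $q$ be a huge prime factor of that integer. By (G2) we need only consider $\bar u\not\equiv0$ modulo $q$. Then $\det W$ is a nonzero linear form in the last column modulo $q$, and it vanishes with probability at most $2/T'$. A union bound over short $E$ applies because $k_3\gg k_2$.

**(G7).** Let $E$ be nonzero modulo $q$. By (8), $\kappa^j=vV_\ell$ and $\kappa^{j'}=v'V_\ell$, where $v$ and $v'$ have no zero entries. They are linearly independent because the two patterns differ in layer $\ell-1$.

Choose $V_\ell\in\mathcal V$ so that $\kappa^jE\ne0$ and the first entry of $\kappa^{j'}$ is nonzero. Both conditions define nonempty open sets, so this is possible. Now add to the last column of $V_\ell$ a vector annihilated by $v$ but not by $v'$. This leaves $\kappa^j$ fixed and changes only the last entry of $\kappa^{j'}$.

The old and new values of $\kappa^{j'}$ are independent, so $\kappa^jE$ is not parallel to both. Some $2\times2$ minor of $(\kappa^jE,\kappa^{j'})$ is therefore a nonzero polynomial of degree at most $2hL$.

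For large primes, apply Schwartz–Zippel with $E=I$ and take a union bound over the $2^{2hL}$ pairs of patterns. For huge primes, extend the union bound to all nonzero short $E$. These are nonzero modulo $q$ because $q>H^{20}$. ∎

## Appendix B: Diversity of Random Networks

We prove Corollary 3, taking $\beta=1/100$. We first analyze the unrounded Gaussian network on Gaussian inputs. It has no biases, so its patterns depend only on the directions of the activations.

**One layer.** Rescale the activation to $\phi(z)=c_1z+c_2|z|$, with $c_1^2+c_2^2=1$ and $c_1\ge c_2>0$. Take two unit vectors at distance $\rho$, and let $g,g'$ be their inner products with a standard Gaussian vector. Put $\mu=\mathbb E(\phi(g)-\phi(g'))^2$. By symmetry,

$$\mu=c_1^2\rho^2+c_2^2\,\mathbb E(|g|-|g'|)^2 .$$

The variables $g-g'$ and $g+g'$ are independent, and $gg'<0$ exactly when $|g+g'|<|g-g'|$. So $\mathbb E[(g-g')^2\mathbf 1_{gg'<0}]=O(\rho^3)$. For an absolute constant $C_1\ge1$, it follows that

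$$\max(1/2,\ 1-C_1\rho)\,\rho^2\le\mu\le\rho^2 .$$

Let $v,v'$ be the two activation vectors after a layer of standard Gaussian weights, divided by $\sqrt h$. The quantities $\|v\|^2$, $\|v-v'\|^2$ and $\|v\|^2-\|v'\|^2$ are averages of $h$ independent terms. Their means are $1$, $\mu$ and $0$. The terms have subexponential norms $O(1)$, $O(\rho^2)$ and $O(\rho)$.

The distance $\rho'$ between the directions of $v$ and $v'$ satisfies

$$\rho'^2=\frac{\|v-v'\|^2-(\|v\|-\|v'\|)^2}{\|v\|\,\|v'\|}.$$

Bernstein's inequality gives $\rho'^2=(1\pm\frac1{2L})\mu$, except with probability $O(e^{-\Omega(h/L^2)})\le h^{-20}$.

When this holds at every layer, the distance grows by a factor of at most 2 over the whole network. A distance that starts above 1 also stays above $1/(8C_1L)$. Indeed, one layer at most halves it, and below $1/(2C_1L)$ each layer keeps at least a $(1-\frac1{2L})^2$ fraction of its square.

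**Distant inputs.** Let $x,x''$ be independent Gaussians. Their directions are at distance at least 1 except with probability $e^{-\Omega(d)}$. A neuron separates two directions at distance $\rho$ with probability between $\rho/\pi$ and $\rho/2$.

Hence $\Pr[s_\ell(x)=s_\ell(x'')]\le h^{-10}$, averaged over the weights. By Markov's inequality, all but an $o(1)$ fraction of networks have $\Pr[s_\ell(x)\ne s_\ell(x'')]\ge1/2$ for every $\ell\le L$.

**Nearby inputs.** We use the rotation argument of Kindler and O'Donnell [28]. Let $k=h^4$, and consider the points

$$x\cos\tfrac{i\pi}{2k}+x''\sin\tfrac{i\pi}{2k},\qquad 0\le i\le k.$$

Consecutive pairs are identically distributed. So the first pair $(x,x')$ satisfies $\Pr[s_\ell(x)\ne s_\ell(x')]\ge1/(2k)$.

Except with probability $h^{-18}$, the directions of this pair stay within $O(1/k)$ of each other at every layer. Averaged over the weights, both $s_\ell$ and $s_{\ell+1}$ then differ with probability $O(h^2/k^2)=O(h^{-6})$. For all but an $o(1)$ fraction of networks, this probability is at most $1/(4k)$ for every $\ell$.

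With probability at least $1/(4k)$, the pair therefore agrees in layer $\ell+1$ and differs in layer $\ell$. Any predictor $\psi$ errs on one member of such a pair, and both members are standard Gaussian. The traffic is thus $1/(8h^4)$-diverse.

**Rounding and smoothing.** The same concentration bounds show that all activation vectors have norm at least $2^{-O(L)}$. Gaussian anticoncentration then shows that every neuron's input has magnitude at least $2^{-O(L)}d^{-20}$, except with probability $h^{-10}$.

With the same probability bound, rounding and smoothing change these inputs by at most $(\sigma+2^{-\nu})d^{O(L)}$, which is smaller. By Markov's inequality, with probability $1-o(1)$ the rounded traffic is $1/(16h^4)$-diverse for the smoothed victim. Theorem 1 completes the proof. ∎

## References

[1] F. Tramèr, F. Zhang, A. Juels, M. Reiter, T. Ristenpart. Stealing machine learning models via prediction APIs. USENIX Security, 2016.

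[2] M. Jagielski, N. Carlini, D. Berthelot, A. Kurakin, N. Papernot. High accuracy and high fidelity extraction of neural networks. USENIX Security, 2020. arXiv:1909.01838.

[3] N. Carlini, M. Jagielski, I. Mironov. Cryptanalytic extraction of neural network models. CRYPTO, 2020.

[4] D. Rolnick, K. Kording. Reverse-engineering deep ReLU networks. ICML, 2020.

[5] I. Canales-Martínez, J. Chávez-Saab, A. Hambitzer, F. Rodríguez-Henríquez, N. Satpute, A. Shamir. Polynomial time cryptanalytic extraction of neural network models. EUROCRYPT, 2024.

[6] A. Ito, T. Miura, Y. Todo. End-to-end hard-label cryptanalytic model extraction using efficient sign recovery. arXiv:2609.21941.

[7] A. Lenstra, H. Lenstra, L. Lovász. Factoring polynomials with rational coefficients. Mathematische Annalen, 1982.

[8] R. Kannan, A. Bachem. Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix. SIAM Journal on Computing, 1979.

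[9] J. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. Journal of the ACM, 1980.

[10] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. Journal of the ACM, 1989.

[11] S. Chen, A. Klivans, R. Meka. Efficiently learning any one hidden layer ReLU network from queries. arXiv:2111.04727.

[12] A. Daniely, E. Granot. An exact poly-time membership-queries algorithm for extracting a three-layer ReLU network. ICLR, 2023.

[13] A. Bakshi, R. Jayaram, D. Woodruff. Learning two layer rectified neural networks in polynomial time. COLT, 2019.

[14] A. Daniely, N. Srebro, G. Vardi. Most neural networks are almost learnable. arXiv:2305.16508.

[15] P. Shor. Polynomial-time algorithms for prime factorization and discrete logarithms on a quantum computer. SIAM Journal on Computing, 1997.

[16] D. Gamarnik, I. Zadik. High dimensional linear regression using lattice basis reduction. NeurIPS, 2018.

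[17] S. Milli, L. Schmidt, A. Dragan, M. Hardt. Model reconstruction from model explanations. arXiv:1807.05185.

[18] G. Abad, C. Carlet, E. Franch, S. Picek, V. Rijmen. Beyond scalar probes: exploiting vector-valued outputs in ReLU networks for signature extraction. arXiv:2609.35487.

[19] S. Chen, A. Klivans, R. Meka. Learning deep ReLU networks is fixed-parameter tractable. arXiv:2009.13512.

[20] A. Daniely, N. Srebro, G. Vardi. Computational complexity of learning neural networks: smoothness and degeneracy. arXiv:2302.07426.

[21] M. J. Song, I. Zadik, J. Bruna. On the cryptographic hardness of learning single periodic neurons. NeurIPS, 2021.

[22] J.-P. Tillich, G. Zémor. Collisions for the LPS expander graph hash function. EUROCRYPT, 2008.

[23] J.-S. Coron, A. Gini. A polynomial-time algorithm for solving the hidden subset sum problem. CRYPTO, 2020.

[24] T. Ekedahl. An infinite version of the Chinese remainder theorem. Commentarii Mathematici Universitatis Sancti Pauli, 1991.

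[25] M. Juuti, S. Szyller, S. Marchal, N. Asokan. PRADA: protecting against DNN model stealing attacks. arXiv:1805.02628.

[26] A. Karchmer. Theoretical limits of provable security against model extraction by efficient observational defenses. SaTML, 2023.

[27] B. Ghazi, P. Manurangsi, T. Steinke. Is preventing model distillation possible? A theoretical perspective. arXiv:2612.45912.

[28] G. Kindler, R. O'Donnell. Gaussian noise sensitivity and Fourier tails. CCC, 2012.
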